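# Score-corrected difference-based variance estimators with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Chan (2026) obtained difference-based estimators of the noise variance that have high-order bias under repeated measurements. We find the smallest variance that any estimator, quadratic or not, can have while keeping that bias. A data-driven correction changes the bias by a negligible amount and multiplies the off-diagonal part of the variance by $(\sigma^2I)^{-2}$, where $I$ is the Fisher information of the noise. It needs only four moments and works on every design. For bounded difference order and replication numbers, it lowers the leading variance constant under every non-Gaussian noise law. We prove a matching lower bound. If the noise has no continuous density, the corrected estimator is fully efficient and retains the high-order bias, which no quadratic estimator can do on a regular design with bounded replication.

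## 1 Introduction

Differencing gives variance estimators a very small bias, at the price of a variance above the efficiency bound. For data with repeated measurements, Lee and Chan (2026) lower this price by tuning the difference sequences and averaging over replicates. We determine how far it can be lowered when the bias is kept.

Write the stacked data as
$$
Y_i=g(X_i)+\epsilon_i\qquad(i=1,\ldots,N),\tag{1}
$$
with a fixed design $0\le X_1\le\cdots\le X_N\le1$. The distinct design points are $X_1^\star<\cdots<X_n^\star$. The $s(a)$ observations at $X_a^\star$ form group $a$. Let $\alpha(i)$ be the group of observation $i$, and let $s_{\max}=\max_as(a)$. The errors are independent with an unknown common law $F$, which has mean zero, variance $\sigma^2>0$ and $\lambda_4=E\epsilon_1^4/\sigma^4<\infty$. Fix an integer $r\ge0$ and $R>0$, and put
$$
\mathcal G=\{g\in C^{r+1}[0,1]:\|g^{(r+1)}\|_\infty\le R\}.
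$$
We also write $g$ for the vector $(g(X_i))_{i\le N}$.

A quadratic estimator is $\hat\sigma_A^2=Y^{\mathsf T}AY$, with $A$ symmetric and $\operatorname{tr}A=1$. Its bias is $g^{\mathsf T}Ag$. The leading term of its variance is
$$
\operatorname{Var}(\epsilon^{\mathsf T}A\epsilon)=\sigma^4\Big\{\frac{\lambda_4-1}{N}+\Theta(A;\lambda_4-1,1)\Big\},\tag{2}
$$
where
$$
\Theta(A;x,y)=x\sum_i\Big(A_{ii}-\frac1N\Big)^2+2y^2\sum_{i\ne j}A_{ij}^2 .
$$
The first term in (2) is the efficiency bound (Tong, Ma and Wang, 2013). Estimators with a growing bandwidth attain it (Hall and Marron, 1990), but they give up the bias order $n^{-2r-2}$ over $\mathcal G$; see Corollary 2.

Estimators of difference order $m$ have $A=V^{\mathsf T}V/(N-m)$. Row $i$ of $V$ is a unit vector supported on $\{i,\ldots,i+m\}$ that annihilates polynomials of degree at most $r$. They were developed by Rice (1984), Gasser, Sroka and Jennen-Steinmetz (1986), and Dette, Munk and Wagner (1998). On equidistant designs, the variance-optimal sequence is due to Hall, Kay and Titterington (1990) for $r=0$ and to Dai, Tong and Tong (2022) for general $r$. Dai, Ma, Tong and Zhu (2015) studied repeated measurements.

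Theorem 4.3 of Lee and Chan (2026) concerns an estimator $\hat\sigma^2_{\mathrm R}(m,r)$ of this form for repeated data. It assumes design gaps of order $O(1/n)$, boundedly many distinct design points in each difference, and $m$ at least a threshold $m_{\min}$. It gives the leading variance (2) and
$$
\operatorname{Bias}\{\hat\sigma^2_{\mathrm R}(m,r)\}=O\big\{(n^{-2r-1}+n^{-2r-2}S_nm)/(N-m)\big\},\tag{3}
$$
where $S_n$ counts the unrepeated design points. Their Theorem 4.4 replaces $A$ by its average $\bar A$ over permutations within groups. The resulting $\hat\sigma^2_{\mathrm R+}(m,r)$ has the same bias and no larger leading variance. More can be gained outside the quadratic class.

**Example 1.** Let every group have size $s\ge2$ and sample variance $S_a^2$. Let $\beta_{aa'}$, $a\ne a'$, be the coefficients of the products of group means in $Y^{\mathsf T}\bar AY$. Let $C$ be the projection of $\beta$ onto the symmetric matrices with zero diagonal and zero row sums. Then $Z=\sum_{a\ne a'}C_{aa'}S_a^2S_{a'}^2$ has mean zero for every $g$ and $F$, while
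$$
\operatorname{Cov}(Y^{\mathsf T}\bar AY,Z)=2(E\epsilon_1^3/s)^2\sum_{a\ne a'}C_{aa'}^2 .
$$
If the noise is skewed and $C\neq0$, subtracting a suitable multiple of $Z$ lowers the variance and leaves the bias unchanged.

We make three contributions. First, we construct an estimator that has the bias of $\hat\sigma_A^2$ up to $o(N^{-2r-2})$, and for which the term $\Theta(A;\lambda_4-1,1)$ in (2) becomes at most $\Theta(\bar A;\tau,\rho)$. Here $\tau\le\lambda_4-1$ and $\rho=1/(\sigma^2I)\le1$. Second, we prove that its variance is optimal among all estimators with that bias. Third, we show that bias of order $n^{-2r-2}$ is compatible with full efficiency for discontinuous noise laws and incompatible with it for smooth ones.

Several ingredients are borrowed.

- The lower bound uses the second-order scores of Bhattacharyya (1946). See Bonhomme, Jochmans and Weidner (2024) for their use with many nuisance parameters, and Derumigny and Schmidt-Hieber (2023) for variance bounds under bias constraints.
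- The transformation of residuals is a symmetrized form of the Taylor estimator of Koltchinskii and Li (2023). Separate samples for the two factors of a product are used as in Newey and Robins (2018).
- Estimating the score from a pilot sample follows Stone (1975) and Bickel (1982). The centring of matrices is that of Székely and Rizzo (2014).
- Mackey, Syrgkanis and Zadik (2018) observed, in another model, that non-Gaussianity supplies additional orthogonal moments.

Section 2 defines the variance bound and §3 constructs the estimator. The results are in §4, and §5 discusses their scope. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a law $G$, put $G(\psi)=\int\psi\,dG$. The class $\mathcal F(M)$ consists of the centred laws with fourth moment at most $M$. Limits are taken as $N\to\infty$.

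## 2 Information numbers and the variance bound

Let $\psi$ range over $C_b^\infty$, the bounded smooth functions with bounded derivatives. Define
$$
\rho=\sigma^{-2}\inf\{F(\psi^2):F(\psi')=1\},\qquad
\tau=\sigma^{-4}\inf\{F(\psi^2):F(\psi')=0,\ F(\psi'')=2\}.\tag{4}
$$
Let $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $I=\infty$ otherwise.

**Proposition 1.**

1. We have $\rho=1/(\sigma^2I)\le1$ and $\tau\le\lambda_4-1$.
2. We have $\rho=1$ if and only if $F$ is Gaussian. In that case $\tau=2$.
3. If $F$ has no continuous density on $\mathbb R$, then $\rho=\tau=0$.
4. The constraints in (4) can be met by functions whose derivatives of each order, including order zero, are bounded uniformly over $F\in\mathcal F(M)$.

Repeated measurements also allow $A$ to be changed without changing its bias. Let $Q_a$ be the matrix of the sum of squared deviations from the mean within group $a$. Put
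$$
A(t)=\bar A+\sum_at_aQ_a,\qquad \mathcal T=\Big\{t\in\mathbb R^n:\sum_a\{s(a)-1\}t_a=0\Big\}.
$$
For $t\in\mathcal T$, the estimators $\hat\sigma^2_{A(t)}$ and $\hat\sigma_A^2$ have the same mean under every $g$ and $F$. Our variance bound is
$$
\mathcal V(A,F)=\sigma^4\Big[\frac{\lambda_4-1}{N}+\min_{t\in\mathcal T}\Theta\{A(t);\tau,\rho\}\Big].\tag{5}
$$

The minimum is explicit. If $\tau=\rho=0$, it is zero, and we set $t^*=0$. Otherwise, for each group with $s(a)\ge2$, take $i\ne j$ in that group and put
$$
y_a=\tau(\bar A_{ii}-1/N)-2\rho^2\bar A_{ij},\qquad
\pi_a=\frac{s(a)\{s(a)-1\}}{\tau\{s(a)-1\}+2\rho^2},\qquad
\mu=\frac{\sum_a\pi_ay_a}{\sum_a\pi_a}.
$$
Sums run over these groups, and $\mu=0$ if there are none.

**Proposition 2.** Let $\tau+\rho>0$. The minimum in (5) equals $\Theta(\bar A;\tau,\rho)-\sum_a\pi_a(y_a-\mu)^2$. It is attained at $t_a^*=\pi_a(\mu-y_a)/\{s(a)-1\}$, with $t_a^*=0$ when $s(a)=1$. The matrix $A^*=A(t^*)$ satisfies
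$$
\tau(A^*_{ii}-1/N)-2\rho^2A^*_{ij}=\mu\qquad\text{whenever } i\ne j,\ \alpha(i)=\alpha(j).\tag{6}
$$
If $s_{\max}=O(1)$ and $\|A\|=O(1/N)$, then $\mu$, $\max_a|t_a^*|$ and $\|A^*\|$ are $O(1/N)$.

## 3 Score correction for repeated data

Let $\phi$ and $q$ nearly attain the two infima in (4). We would like to replace $\epsilon_i\epsilon_j$ by $\phi(\epsilon_i)\phi(\epsilon_j)$ in the quadratic form, and $\epsilon_i^2$ by $q(\epsilon_i)$ in the non-constant part of its diagonal. The constraints in (4) make these replacements preserve the mean up to third-order terms in a shift of the errors. The errors can therefore be approximated by rather long differences.

Set
$$
K=\log N,\qquad L=\lceil N^{1/\{40(r+1)\}}\rceil,\qquad P=240(r+1)^2,\qquad J=10P+12 .
$$
For $k=1,\ldots,J$, *class* $k$ consists of the indices congruent to $k$ modulo $JL$. The classes together contain a fraction $O(1/L)$ of the sample. We write $x\lesssim y$ if $x\le c(\log N)^cy$ for large $N$, where $c$ depends only on $r$, $R$, $M$ and a bound on $N\|A\|$.

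### 3.1 Long differences

Given an integer $b$, cut the indices into consecutive blocks of length $JLb$. Discard an incomplete last block, and every block whose design points have range above $K^3JLb/N$.

An index $i$ in a retained block is *predictable from class $k$* if there are weights $\omega_{ij}$ on the class-$k$ indices of that block with
$$
\sum_j\omega_{ij}X_j^l=X_i^l\quad(l=0,\ldots,r),\qquad \sum_j\omega_{ij}^2\le K^3/b .
$$
Take the weights of least norm, and put $D_{k,i}=Y_i-\sum_j\omega_{ij}Y_j$ and $e_{k,i}=D_{k,i}-\epsilon_i$. Then $e_{k,i}$ depends only on the class-$k$ errors in the block of $i$.

**Lemma 3.1.** On any design, in each residue class modulo $JL$, the fraction of indices not predictable from class $k$ is $O(K^{-3}+1/b+Lb/N)$. For predictable $i$, $g\in\mathcal G$ and $F\in\mathcal F(M)$,
$$
|Ee_{k,i}|\lesssim(Lb/N)^{r+1},\qquad \|e_{k,i}-Ee_{k,i}\|_4\lesssim b^{-1/2}.
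$$

### 3.2 The pilot

Classes $J-1$ and $J$ form the pilot. Take $b=\lceil\sqrt N\rceil$. Let $\hat F$ be the empirical law of $D_{J,i}$ over the predictable $i$ in class $J-1$. Define
$$
\Psi_1(\psi;G)=G(\psi^2)+N^{1/5}|G(\psi')-1|,
$$
$$
\Psi_2(\psi;G)=G(\psi^2)+N^{1/5}\{|G(\psi')|+|G(\psi'')-2|\}.
$$
Let $\mathcal S=\{\psi\in C^{P+2}(\mathbb R):\max_{p\le P+2}\|\psi^{(p)}\|_\infty\le K\}$. From now on, $\phi$ and $q$ minimize $\Psi_1(\cdot;\hat F)$ and $\Psi_2(\cdot;\hat F)$ over $\mathcal S$ to within $1/N$. For measurability, take the first such elements of a fixed countable subset that is dense for local $C^2$ convergence.

Call $t\in\mathcal T$ *admissible* if $\max_a|t_a|\le K/N$ and $t_a=0$ on every group that meets the pilot. Let $\hat t$ be the admissible minimizer of $\Theta\{A(t);\hat F(q^2),\hat F(\phi^2)\}$ with least norm, and put $B=A(\hat t)$.

### 3.3 The estimator

Now take $b=L$. Let $\mathcal I$ consist of the indices that belong to no class and are predictable from each of the classes $1,\ldots,J-2$. By Lemma 3.1, $N-|\mathcal I|=O(N/K^3)$.

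Let $U_p(z_1,\ldots,z_P)$ be the average of all products of $p$ distinct arguments, with $U_0=1$. For $i\in\mathcal I$, let $D_{0,i}$ be the median of the $4P+5$ values $D_{k,i}$ with $P<k\le5P+5$. Our proxy for $\psi(\epsilon_i)$ is
$$
[\psi]_i=\sum_{p=0}^P\frac{\psi^{(p)}(D_{0,i})}{p!}\,U_p(D_{1,i}-D_{0,i},\ldots,D_{P,i}-D_{0,i}).
$$
Define $[\psi]_i^*$ in the same way from the next $5P+5$ classes.

Let $B^0$ be the $\mathcal I\times\mathcal I$ submatrix of $B$ with its diagonal set to zero. Let $C$ be the Frobenius projection of $B^0$ onto the symmetric matrices with zero diagonal and zero row sums. For $i,j\in\mathcal I$, put
$$
w_i=B_{ii}-\frac1{|\mathcal I|}\sum_{l\in\mathcal I}B_{ll},\qquad W_{ij}=\frac{w_i\,\mathbb 1(i\ne j)}{|\mathcal I|-1}.
$$
With $\iota(x)=x$ and $v(x)=q(x)-x^2$, the score-corrected estimator is
$$
\tilde\sigma_A^2=Y^{\mathsf T}BY+\sum_{i,j}C_{ij}\big([\phi]_i[\phi]_j^*-[\iota]_i[\iota]_j^*\big)+\sum_iw_i[v]_i-\sum_{i,j}W_{ij}[\iota]_i[v']_j^*,\tag{7}
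$$
where the sums run over $\mathcal I$. It is defined for all large $N$, and it uses neither $F$ nor $R$.

## 4 Theory

**Assumption 1.** The symmetric matrices $A$ satisfy $\operatorname{tr}A=1$, $\|A\|=O(1/N)$ and $\sup_{g\in\mathcal G}N\|Ag\|^2\to0$.

Under Assumption 1, $\operatorname{Var}(\hat\sigma_A^2)$ equals (2) up to $o(1/N)$. Every estimator of bounded difference order satisfies the assumption, on any design; see §A.3.

**Theorem 4.1.** Suppose Assumption 1 holds. For any sequence of designs, with or without repeated measurements:

1. For every $M$,
$$
\sup_{g\in\mathcal G,\ F\in\mathcal F(M)}\big|E\tilde\sigma_A^2-E\hat\sigma_A^2\big|=O(N^{-2r-2-1/11}).
$$
2. For every $F$, uniformly in $g\in\mathcal G$,
$$
\operatorname{Var}(\tilde\sigma_A^2)\le\sigma^4\Big\{\frac{\lambda_4-1}{N}+\Theta(\bar A;\tau,\rho)\Big\}+o(1/N).
$$
3. If $s_{\max}=O(1)$, the right-hand side in part 2 can be replaced by $\mathcal V(A,F)+o(1/N)$.

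This strengthens Theorems 4.3 and 4.4 of Lee and Chan as follows.

**Corollary 1.** Let $A$ be the matrix of $\hat\sigma^2_{\mathrm R}(m,r)$, with local difference sequences, bounded $m\ge m_{\min}$ and any deterministic choice of the free parameters. Whenever (3) holds, it also holds for $\tilde\sigma_A^2$. Moreover,
$$
\operatorname{Var}(\tilde\sigma_A^2)\le\operatorname{Var}\{\hat\sigma^2_{\mathrm R+}(m,r)\}-\frac{(1-\rho^2)\sigma^4}{(m+2s_{\max})N}+o(1/N).
$$

The same correction applies to the optimal sequences of Hall, Kay and Titterington and of Dai, Tong and Tong. It multiplies their excess over the efficiency bound by $\rho^2$. Table 1 gives some values.

*Table 1. Limit of $N\operatorname{Var}/\sigma^4$ before correction, and the bound of Theorem 4.1 after correction. The $(m,r)$ columns use an equidistant unrepeated design, and $(3,1)$ is the default of Lee and Chan. The last column is the pooled within-group variance with two replicates.*

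| Noise | $\rho$ | $(m,r)=(3,1)$ | $(m,r)=(2,1)$ | Pooled, $s=2$ |
|---|---|---|---|---|
| Normal | $1$ | $3\to3$ | $3.89\to3.89$ | $4\to4$ |
| Logistic | $9/\pi^2$ | $4.2\to4.03$ | $5.09\to4.77$ | $5.2\to4.86$ |
| Laplace | $1/2$ | $6\to5.25$ | $6.89\to5.47$ | $7\to5.5$ |
| Uniform | $0$ | $1.8\to0.8$ | $2.69\to0.8$ | $2.8\to0.8$ |

We turn to optimality. An arbitrary estimator $T$ is *bias-matched to $A$* if, for every $M$,
$$
\sup_{g\in\mathcal G,\ G\in\mathcal F(M)}|E_{g,G}T-E_{g,G}\hat\sigma_A^2|=o(N^{-2r-2}).
$$
By Theorem 4.1, $\tilde\sigma_A^2$ is bias-matched to $A$.

The law $F$ is *regular* if it has a positive density $f$ and, for some $\ell_1,\ell_2\in L^2(F)$,
$$
f(\cdot-u)/f=1+u\ell_1+\tfrac12u^2\ell_2+o(u^2)\quad\text{in }L^2(F)\text{ as }u\to0 .
$$
Normal and logistic laws are regular, as are Student laws with a finite fourth moment.

**Assumption 2.** We have $s_{\max}=O(1)$ and $\lim_{\eta\downarrow0}\limsup_N n^{-1}\#\{a:X_{a+1}^\star-X_a^\star<\eta/n\}=0$.

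**Theorem 4.2.** Suppose Assumptions 1 and 2 hold. Let $T$ be bias-matched to $A$, and let $g\in\mathcal G$ satisfy $\|g^{(r+1)}\|_\infty\le R/2$.

1. If $F$ is regular, or has no continuous density, then
$$
\operatorname{Var}_{g,F}(T)\ge\mathcal V(A,F)-o(1/N).
$$
2. For an arbitrary $F$ and any fixed $\eta>0$, let $F_\eta$ be the convolution of $F$ with the centred logistic law of scale $\eta$. Then $\operatorname{Var}_{g,F_\eta}(T)\ge\mathcal V(A,F)-o(1/N)$.

Thus $\mathcal V(A,F)$ is the exact optimal variance for the laws in part 1. By part 2, it cannot be improved throughout a neighbourhood of any law. For Gaussian noise, the quadratic estimator $Y^{\mathsf T}A^*Y$ already attains it.

The last result constrains only the order of the bias. Say that an estimator has *bias order $r$* if its bias is $O(n^{-2r-2})$ uniformly on $\mathcal G\times\mathcal F(M)$ for every $M$.

**Corollary 2.** Suppose $s_{\max}=O(1)$ and all gaps $X^\star_{a+1}-X_a^\star$ lie between two fixed positive multiples of $1/n$.

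1. Every quadratic estimator of bias order $r$ has $\liminf N\sum_{i\ne j}A_{ij}^2>0$. If Assumption 1 holds, it is therefore inefficient under every $F$, and $\tilde\sigma_A^2$ has a strictly smaller leading variance under every non-Gaussian $F$.
2. Let $A$ have bounded difference order. Then $\tilde\sigma_A^2$ has bias order $r$. If $F$ has no continuous density, then $N\operatorname{Var}(\tilde\sigma_A^2)\to(\lambda_4-1)\sigma^4$.
3. If $F$ is regular, every estimator $T$ of bias order $r$ has $\liminf N\operatorname{Var}_{0,F}(T)>(\lambda_4-1)\sigma^4$.

## 5 Discussion

First, Lee and Chan also allow $m\to\infty$. Each of their differences involves boundedly many distinct design points, so $n/N=O(1/m)\to0$ in that case. The pooled estimator with matrix $\sum_aQ_a/(N-n)$ is then exactly unbiased and, by (2), efficient. Bounded $m$ is therefore the case in which the leading variance is at issue.

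Second, the improvement is in variance at a given bias. We do not claim a smaller leading mean squared error than efficient estimators that accept a larger bias.

Third, the results are asymptotic. The constants in §3 were chosen for the proof, and we make no claim about (7) in moderate samples.

Fourth, some laws, such as the Laplace law, have a continuous density but are not regular. Theorem 4.1 covers them, but the lower bound is proved only in the sense of Theorem 4.2(2).

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Averaging over permutations gives $\|\bar A\|\le\|A\|$, $\|\bar Ag\|\le\|Ag\|$ and $g^{\mathsf T}\bar Ag=g^{\mathsf T}Ag$. Hence $\|B\|=O(K/N)$.

The off-diagonal entries of $B^0-C$ have the form $u_i+u_j$. Consequently
$$
2(|\mathcal I|-2)\|u\|^2\le\|B^0-C\|_{\rm HS}^2=2u^{\mathsf T}B^0\mathbf 1 .
$$
Since $\|B^0\|\le2\|B\|$, it follows that
$$
\|B^0-C\|_{\rm HS}=O(K/N),\qquad \|C\|+\|W\|_{\rm HS}+\max_i|w_i|\lesssim 1/N .\tag{8}
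$$
Also $C\mathbf 1=0$, $W\mathbf 1=w$ and $\mathbf 1^{\mathsf T}w=0$.

*Step 1: the pilot.* Let $d_W$ be the Wasserstein-1 distance between $\hat F$ and $F$. The number $N_0$ of pilot residuals is of order $N/L$. The Wasserstein-1 distance from the empirical law of the corresponding true errors to $F$ has $L^2$ norm at most
$$
N_0^{-1/2}\int\{F(x)(1-F(x))\}^{1/2}dx,
$$
where $F(x)$ is the distribution function. Together with Lemma 3.1, this gives $\|d_W\|_2\lesssim N^{-1/4}$.

For $\psi\in\mathcal S$, the functions $\psi^2,\psi',\psi''$ are $2K^2$-Lipschitz. Thus
$$
\sup_{\psi\in\mathcal S}|\Psi_k(\psi;\hat F)-\Psi_k(\psi;F)|\lesssim N^{1/5}d_W\qquad(k=1,2).
$$
Every fixed $\psi\in C_b^\infty$ eventually belongs to $\mathcal S$. For fixed $F$, we conclude that
$$
F(\phi^2)\le\rho\sigma^2+\eta_N,\qquad F(q^2)\le\tau\sigma^4+\eta_N,\qquad\|\eta_N\|_2\to0 .\tag{9}
$$
By Proposition 1(4), $\Psi_1(\phi;F)$ and $\Psi_2(q;F)$ are bounded in $L^2$ uniformly over $\mathcal F(M)$. Therefore
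$$
\kappa=|F(\phi')-1|+|F(v')|+|F(v'')|\quad\text{satisfies}\quad\|\kappa\|_2=O(N^{-1/5}).\tag{10}
$$

*Step 2: expansion of the proxies.* Put $U_{p,i}=U_p(e_{1,i},\ldots,e_{P,i})$, and let $\mathbf U_p$ be the vector of these values over $\mathcal I$. Define $\mathbf U_p^*$ likewise. The pilot, the two families of classes and the errors in $\mathcal I$ are mutually independent.

Let $\beta=(L^2/N)^{r+1}$. Lemma 3.1 and independence between classes give
$$
|EU_{p,i}|\lesssim\beta^p,\qquad\|U_{p,i}\|_4\lesssim L^{-p/2}.\tag{11}
$$
The covariance matrix of $\mathbf U_p$ is block diagonal, with blocks of size at most $JL^2$. For $p\ge1$, it follows that
$$
\|E\,\mathbf U_p\mathbf U_p^{\mathsf T}\|\lesssim L^{2-p}+N\beta^{2p}\lesssim L^{2-p}.\tag{12}
$$

Let $e_{0,i}=D_{0,i}-\epsilon_i$. If $|e_{0,i}|>x$, then at least $2P+3$ of $4P+5$ independent variables $|e_{k,i}|$ exceed $x$. By Chebyshev's inequality, this has probability at most $2^{4P+5}(\max_kEe_{k,i}^2/x^2)^{2P+3}$. Hence $\|e_{0,i}\|_{4P+4}\lesssim L^{-1/2}$.

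Let $\Pi$ be the degree-$P$ Taylor polynomial of $\psi$ at $D_{0,i}$. The expression
$$
\sum_{p=0}^P\frac{\Pi^{(p)}(y)}{p!}U_p(D_{1,i}-y,\ldots,D_{P,i}-y)
$$
does not depend on $y$. Indeed, the derivative of $U_p$ in $y$ is $-pU_{p-1}$, so the derivative of the sum telescopes. At $y=D_{0,i}$ the expression is $[\psi]_i$. Evaluate it at $y=\epsilon_i$ instead, and use
$$
|\Pi^{(p)}(\epsilon_i)-\psi^{(p)}(\epsilon_i)|\le\|\psi^{(P+1)}\|_\infty|e_{0,i}|^{P+1-p}.
$$
For $\psi\in\{\phi,\iota,v,v'\}$, we obtain
$$
[\psi]_i=\sum_{p=0}^P\frac{\psi^{(p)}(\epsilon_i)}{p!}U_{p,i}+\mathrm{rem}_i,\qquad\|\mathrm{rem}_i\|_4\lesssim L^{-(P+1)/2}\le N^{-3r-3}.\tag{13}
$$
The proxies for $\phi,\iota,v'$ have $L^4$ norms $\lesssim1$. By (8) and the Cauchy–Schwarz inequality, dropping all remainders changes (7) by $\lesssim N^{-3r-3}$ in $L^2$.

*Step 3: reduction to an ideal statistic.* Define
$$
T^\circ=\epsilon^{\mathsf T}B\epsilon+\sum_{i,j}C_{ij}\{\phi(\epsilon_i)\phi(\epsilon_j)-\epsilon_i\epsilon_j\}+\sum_iw_iv(\epsilon_i).
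$$
Given the pilot, the two sums and $\epsilon^{\mathsf T}(B-\bar A)\epsilon$ have mean zero. Hence $ET^\circ=\sigma^2$. Since $Q_ag=0$, we may write
$$
\tilde\sigma_A^2=T^\circ+g^{\mathsf T}Ag+2\epsilon^{\mathsf T}\bar Ag+\Delta .
$$
We claim that
$$
|E\Delta|\lesssim N^{-2r-2-1/10},\qquad E\Delta^2\lesssim 1/(NL).\tag{14}
$$

Insert (13) without its remainders, and condition on the pilot. The terms of order zero in the $C$-sum and the $w$-sum belong to $T^\circ$. The term of order zero in the $W$-sum is
$$
F(v')\,w^{\mathsf T}\epsilon+\sum_{i,j}W_{ij}\epsilon_i\{v'(\epsilon_j)-F(v')\}.
$$
It has mean zero and second moment $\lesssim\kappa^2/N+N^{-2}$.

Each remaining term has one of the forms
$$
\sum_{i,j}H_{ij}U_{p,i}U^*_{p',j}\,h(\epsilon_i,\epsilon_j)\quad(H\in\{C,W\},\ p+p'\ge1),\qquad\sum_iw_iU_{p,i}\,h(\epsilon_i)\quad(p\ge1).
$$
Here $h$ has second moment $\lesssim1$ under independent errors. Split $h$ into its mean and its centred part.

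Consider first a centred $h$. The term then has mean zero. For a fixed matrix $\Xi$ with zero diagonal, the Hoeffding decomposition gives
$$
E\Big\{\sum_{i,j}\Xi_{ij}h(\epsilon_i,\epsilon_j)\Big\}^2\le2\,Eh^2\,\big(\|\Xi\|_{\rm HS}^2+\|\Xi\mathbf 1\|^2+\|\Xi^{\mathsf T}\mathbf 1\|^2\big).
$$
Apply this conditionally with $\Xi_{ij}=H_{ij}U_{p,i}U^*_{p',j}$. By independence,
$$
E\|\Xi\mathbf 1\|^2\le\max_iEU_{p,i}^2\,\|H\|^2E\|\mathbf U^*_{p'}\|^2\lesssim L^{-p-p'}/N .
$$
The other two norms obey the same bound. A single sum with centred $h$ has second moment $\lesssim L^{-p}/N$. So all centred parts satisfy (14).

The mean parts are multiples of $\mathbf U_p^{\mathsf T}H\mathbf U^*_{p'}$. This includes the single sums, because $w=W\mathbf U_0^*$. Their coefficients behave as follows.

- In the $C$-sum, terms with $p=0$ or $p'=0$ vanish because $C\mathbf 1=0$. The coefficient for $p=p'=1$ is $F(\phi')^2-1$.
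- In the $W$-sum, only $p=1$ contributes. Its term with $p'=0$ is $F(v')w^{\mathsf T}\mathbf U_1$, which cancels the term $p=1$ of the $w$-sum.
- The other terms of total order two have coefficients proportional to $F(v'')$.

Every surviving term therefore has $p\ge1$ and $p+p'\ge2$. Its coefficient is $\lesssim\kappa$ in absolute value if $p+p'=2$, and $\lesssim1$ otherwise. By (8), (11) and (12),
$$
|E\,\mathbf U_p^{\mathsf T}H\mathbf U_{p'}^*|\lesssim\beta^{p+p'},\qquad
E(\mathbf U_p^{\mathsf T}H\mathbf U_{p'}^*)^2\le\|E\,\mathbf U_p\mathbf U_p^{\mathsf T}\|\,E\|H\mathbf U^*_{p'}\|^2\lesssim\frac{L^{2-p-p'}}N .
$$
Averaging over the pilot and restoring the remainders gives
$$
|E\Delta|\lesssim\beta^2E\kappa+\beta^3+N^{-3r-3},\qquad E\Delta^2\lesssim(E\kappa^2+1/L)/N .
$$
Since $\beta^2=O(N^{-2r-2+1/10})$, (10) yields (14). This proves part 1. By Assumption 1, it remains only to bound $\operatorname{Var}(T^\circ)$.

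*Step 4: the variance.* Extend $C$ by zero, and put $\Omega=B-C-\operatorname{diag}\{(w_i+1/N)\mathbb 1(i\in\mathcal I)\}$. Then
$$
T^\circ-\sigma^2=T_1+(\epsilon^{\mathsf T}\Omega\epsilon-\sigma^2\operatorname{tr}\Omega),
$$
$$
T_1=\frac1N\sum_{i\in\mathcal I}(\epsilon_i^2-\sigma^2)+\sum_iw_iq(\epsilon_i)+\sum_{i,j}C_{ij}\phi(\epsilon_i)\phi(\epsilon_j).
$$

Rows and columns outside $\mathcal I$ contribute at most $2(N-|\mathcal I|)\|B\|^2=O\{1/(NK)\}$ to $\|\Omega\|_{\rm HS}^2$. Inside $\mathcal I$, the off-diagonal part is bounded by (8). The diagonal entries there are $O\{1/(NK^2)\}$, because $\operatorname{tr}B=1$. Thus $\|\Omega\|^2_{\rm HS}=O\{1/(NK)\}$.

Entries of $\Omega$ in a pilot row or column are deterministic. The other entries multiply errors that are independent of the pilot. Applying the variance formula for quadratic forms to these two parts shows that the $\Omega$-term is $o(N^{-1/2})$ in $L^2$.

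In $T_1$ we may centre $q$ and $\phi$, because $\mathbf 1^{\mathsf T}w=0$ and $C\mathbf 1=0$. Given the pilot, its three sums are then uncorrelated. Also $\|w\|^2\le\sum_i(B_{ii}-1/N)^2$ and $\|C\|_{\rm HS}\le\|B^0\|_{\rm HS}$. Therefore
$$
ET_1^2\le\sigma^4(\lambda_4-1)/N+E\,\Theta\{B;F(q^2),F(\phi^2)\}.
$$
Uniformly over admissible $t$, replacing $F$ by $\hat F$ changes $\Theta\{A(t);F(q^2),F(\phi^2)\}$ by $\lesssim d_W/N$. Let $t$ be deterministic and admissible, with $\max_a|t_a|=O(1/N)$. The definition of $\hat t$ and (9) give
$$
ET_1^2\le\sigma^4\big[(\lambda_4-1)/N+\Theta\{A(t);\tau,\rho\}\big]+o(1/N).
$$
Taking $t=0$ proves part 2.

For part 3, start from $t^*$ and set it to zero on the $O(N/L)$ groups that meet the pilot. The sum $\sum_a\{s(a)-1\}t_a$ is now $O(1/L)$. Shrink the entries that have the sign of this sum until the sum vanishes. The resulting $t$ is admissible for large $N$, with
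$$
\sum_a|t_a-t_a^*|=O(1/L),\qquad\max_a|t_a-t^*_a|=O(1/N).
$$
Hence $\|A(t)-A(t^*)\|_{\rm HS}^2=o(1/N)$, and part 3 follows. ∎

### A.2 Proof of Theorem 4.2

It suffices to consider subsequences on which $\operatorname{Var}(T)=O(1/N)$. Put $A^*=A(t^*)$ and $Z=T-Y^{\mathsf T}A^*Y$. Then $\|Z\|_2=O(N^{-1/2})$ under $(g,F)$. The mean of $Z$ is $o(N^{-2r-2})$ uniformly on each $\mathcal G\times\mathcal F(M)$.

*Step 1: perturbing the noise law.* Let $h$ be bounded with $F(h)=0$. Suppose the errors are drawn from $(1+h/N)dF$, whose mean is $m_N=O(1/N)$. The data then follow (1) with regression function $g+m_N\in\mathcal G$ and a noise law in a fixed $\mathcal F(M)$.

The likelihood ratio is $1+N^{-1}\sum_ih(\epsilon_i)$, up to a term that is $O(1/N)$ in $L^2$. Since the mean of $Z$ changes by $o(1/N)$,
$$
E\Big\{Z\sum_ih(\epsilon_i)\Big\}\to0 .\tag{15}
$$
By the Cauchy–Schwarz inequality and density, (15) extends to every centred $h\in L^2(F)$.

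*Step 2: likelihood expansions.* Let $F$ be regular. For a symmetric $N\times N$ matrix $\Gamma$, put
$$
S(\Gamma)=\sum_i\Gamma_{ii}\ell_2(\epsilon_i)+\sum_{i\ne j}\Gamma_{ij}\ell_1(\epsilon_i)\ell_1(\epsilon_j).
$$
Since $F(\ell_1)=F(\ell_2)=0$, we have $\|S(\Gamma)\|_2=O(\|\Gamma\|_{\rm HS})$.

Let $0<\delta=O(1/N)$ and $\max_i|\xi_i|\le2$. Put $\Lambda_\xi=\prod_if(\epsilon_i-\delta\xi_i)/f(\epsilon_i)$. Uniformly in $\xi$,
$$
\Big\|\Lambda_\xi-1-\delta\sum_i\xi_i\ell_1(\epsilon_i)\Big\|_2=o(\delta\sqrt N),\qquad
\big\|\Lambda_\xi+\Lambda_{-\xi}-2-\delta^2S(\xi\xi^{\mathsf T})\big\|_2=o(\delta^2\sqrt N).\tag{16}
$$

To prove this, write the factors of $\Lambda_{\pm\xi}$ as $1+\mathsf e_i\pm\mathsf o_i$. The variables $\mathsf e_i,\mathsf o_i$ are centred, and in $L^2$
$$
\mathsf o_i=\delta\xi_i\ell_1(\epsilon_i)+o(\delta^2),\qquad \mathsf e_i=\tfrac12\delta^2\xi_i^2\ell_2(\epsilon_i)+o(\delta^2).
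$$
Expand the products. Terms indexed by different sets are orthogonal. For fixed $k$, those with at least $k$ indices have total norm $O\{(N\delta^2)^{k/2}\}$. Taking $k=2$ proves the first expansion.

In $\Lambda_\xi+\Lambda_{-\xi}$, products with an odd number of factors $\mathsf o_i$ cancel. The errors from sets of size one, two, three and at least four are respectively
$$
o(\sqrt N\delta^2),\qquad O(N\delta^3),\qquad O(N^{3/2}\delta^4),\qquad O(N^2\delta^4).
$$
Each is $o(\sqrt N\delta^2)$, which proves the second expansion.

*Step 3: perturbing the regression function.* Call a vector or matrix *group-constant* if its entries depend on the indices only through their groups. We show that
$$
E\Big\{Z\sum_i\xi_i\ell_1(\epsilon_i)\Big\}\to0,\qquad E\{ZS(\Gamma)\}\to0\tag{17}
$$
for group-constant $\xi$ with bounded entries, and for symmetric group-constant $\Gamma$ with bounded Euclidean row norms.

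Fix $\eta>0$. Let $\mathcal J$ be the set of groups at distance at least $\eta/n$ from all other design points. Take $\delta=c(\eta/n)^{r+1}$ with $c$ small. Adding disjoint smooth bumps to $g$ changes its values by $\delta\xi_a$, for any $\xi\in[-1,1]^{\mathcal J}$, without leaving $\mathcal G$. The values at the other design points stay fixed.

Since $N\asymp n$, the mean of $Z$ changes by $o(\delta^2)$. By (16), both limits in (17) hold uniformly for these $\xi$ and for $\Gamma=\xi\xi^{\mathsf T}$.

Define a symmetric $n\times n$ matrix $H$ by $E\{ZS(\Gamma)\}=\sum_{a,a'}H_{aa'}\gamma_{aa'}$ when $\Gamma_{ij}=\gamma_{\alpha(i)\alpha(j)}$. By polarization, $\xi^{\mathsf T}H\zeta\to0$ uniformly over $\xi,\zeta\in[-1,1]^{\mathcal J}$. Take $\zeta$ to consist of independent random signs. Khintchine's inequality gives, as in Littlewood (1930),
$$
\sum_{a\in\mathcal J}\Big(\sum_{a'\in\mathcal J}H_{aa'}^2\Big)^{1/2}\le\sqrt3\,E_\zeta\sup_\xi\xi^{\mathsf T}H\zeta\to0 .
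$$
This proves (17) for the parts of $\xi$ and $\Gamma$ supported on $\mathcal J$.

The remaining parts have Euclidean or Frobenius norm $O\{(n-|\mathcal J|)^{1/2}\}$. They therefore contribute $O\{(1-|\mathcal J|/n)^{1/2}\}$. Assumption 2 completes the proof of (17) as $\eta\downarrow0$.

*Step 4: the bound.* Expanding $E\psi(\epsilon_1+u)$ shows that $F(\psi\ell_k)=F(\psi^{(k)})$ for $k=1,2$. This holds for $\psi\in C_b^\infty$ and for quadratic polynomials. Since $C_b^\infty$ is dense in $L^2(F)$, the infima in (4) are attained in $L^2(F)$ by
$$
\phi_*=\rho\sigma^2\ell_1,\qquad q_*=\tfrac12\tau\sigma^4(\ell_2-c_0\ell_1),\qquad c_0=F(\ell_1\ell_2)/F(\ell_1^2).
$$
Here $\rho,\tau>0$, and
$$
F(\phi_*^2)=E\{\epsilon_1\phi_*(\epsilon_1)\}=\rho\sigma^2,\qquad F(q_*^2)=E\{\epsilon_1^2q_*(\epsilon_1)\}=\tau\sigma^4.
$$
Put
$$
T^*=\frac1N\sum_i(\epsilon_i^2-\sigma^2)+\sum_i\Big(A^*_{ii}-\frac1N\Big)q_*(\epsilon_i)+\sum_{i\ne j}A^*_{ij}\phi_*(\epsilon_i)\phi_*(\epsilon_j).
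$$
These identities and $\operatorname{tr}A^*=1$ give
$$
\operatorname{Var}(T^*)=\operatorname{Cov}(\epsilon^{\mathsf T}A^*\epsilon,T^*)=\mathcal V(A,F).
$$

Define $\Gamma_{ij}=A^*_{ij}$ for $i\ne j$, and $\Gamma_{ii}=\{\tau(A^*_{ii}-1/N)-\mu\}/(2\rho^2)$. By (6), $\Gamma$ is group-constant. The rows of $N\Gamma$ have bounded norms. Substitution gives
$$
NT^*=\sum_i\Big\{\epsilon_i^2-\sigma^2+\frac{N\mu\sigma^4}2\ell_2(\epsilon_i)\Big\}-\frac{c_0\tau\sigma^4}2\sum_i(NA_{ii}^*-1)\ell_1(\epsilon_i)+\rho^2\sigma^4S(N\Gamma).
$$
Since $N\mu=O(1)$, (15) and (17) imply $E(ZT^*)=o(1/N)$. Also $A^*g=\bar Ag$ has norm $o(N^{-1/2})$. Therefore
$$
\operatorname{Var}(T)\ge2\operatorname{Cov}(T,T^*)-\operatorname{Var}(T^*)=\mathcal V(A,F)-o(1/N).
$$

If $F$ has no continuous density, then $\rho=\tau=0$. The same argument applies with $T^*=N^{-1}\sum_i(\epsilon_i^2-\sigma^2)$, and it needs only (15). This proves part 1.

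*Step 5: arbitrary laws.* The density $f_\eta$ of $F_\eta$ inherits from the logistic density the bounds $|f_\eta^{(k)}|\le c_{k,\eta}f_\eta$ and $f_\eta(x-u)\le e^{|u|/\eta}f_\eta(x)$. Hence $F_\eta$ is regular.

Suppose $\psi$ meets a constraint in (4) for $F_\eta$. Its average over logistic shifts meets that constraint for $F$, with no larger second moment. So $\rho\sigma^2$ and $\tau\sigma^4$ do not decrease under the convolution. Neither does $\operatorname{Var}(\epsilon_1^2)$, as conditioning on the original error shows. Thus $\mathcal V(A,F_\eta)\ge\mathcal V(A,F)$, and part 2 follows from part 1. ∎

### A.3 Proof of Corollary 1

For any estimator of difference order $m$, the Cauchy–Schwarz inequality gives $\|V\|^2\le m+1$. By Taylor's theorem,
$$
g^{\mathsf T}Ag\le\frac{(m+1)R^2}{N-m}\sum_i(X_{i+m}-X_i)^{2r+2}\le\frac{m(m+1)R^2}{N-m}.\tag{18}
$$
Since $\|Ag\|^2\le\|A\|g^{\mathsf T}Ag$, Assumption 1 holds for bounded $m$. The bias claim follows from Theorem 4.1(1) and $N^{-2r-2}\le n^{-2r-1}/(N-m)$.

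By (2), Theorem 4.1(2) and Proposition 1, the gain over $\hat\sigma^2_{\mathrm R+}$ is at least $2(1-\rho^2)\sigma^4\sum_{i\ne j}\bar A_{ij}^2-o(1/N)$. We have $\bar A\mathbf 1=0$ and $\operatorname{tr}\bar A=1$, so the off-diagonal entries sum to $-1$. At most $2(m+2s_{\max})N$ of them are nonzero. The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Corollary 2

Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(x-l)^2=1$. With independent random signs $\zeta_l$, put $\xi(x)=\sum_l\zeta_l\chi(\eta nx-l)$. Then $|\xi|\le2$. Also $\delta\xi\in\mathcal G$ for $\delta=c(\eta n)^{-r-1}$, where $c$ does not depend on $\eta$.

For a given estimator of bias order $r$, fix $\eta$ so small that its absolute bias on $\mathcal G$ is eventually at most $\delta^2/4$. The matrix $\Gamma=E_\zeta\xi\xi^{\mathsf T}$ has unit diagonal and boundedly many nonzero entries in each row. Hence $\|\Gamma\|_{\rm HS}^2=O(N)$.

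For a quadratic estimator, averaging the bias over $\zeta$ gives $|1+\sum_{i\ne j}A_{ij}\Gamma_{ij}|\le1/4$. The Cauchy–Schwarz inequality proves the first claim of part 1. The rest follows from Theorem 4.1, since convexity gives $\Theta(\bar A;\tau,\rho)\le\Theta(A;\tau,\rho)$.

In part 2, the bias order follows from the first inequality in (18) and Theorem 4.1(1). The variance limit follows from Theorems 4.1 and 4.2, the latter applied with radius $2R$.

Suppose part 3 fails along a subsequence. Put $Z=T-N^{-1}\sum_iY_i^2$ and take $g=0$. Under the perturbations in Step 1 of §A.2, the mean of $Z$ is $O(N^{-2})$, so (15) holds. Thus
$$
\operatorname{Var}(T)=(\lambda_4-1)\sigma^4/N+\operatorname{Var}(Z)+o(1/N),
$$
which forces $\|Z\|_2=o(N^{-1/2})$. Averaging (16) over $\zeta$ gives
$$
E_\zeta E_{\delta\xi,F}Z-E_{0,F}Z=\tfrac12\delta^2E\{ZS(\Gamma)\}+o(\delta^2)=o(\delta^2).
$$
But the bias bound makes the left-hand side at most $-\delta^2+2(\delta^2/4)$. This is a contradiction. ∎

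### A.5 Proof of Proposition 1

Let $\chi\in C_c^\infty$ equal one near zero. Put $\psi_{k,b}(x)=x^k\chi(x/b)$ for $k=1,2$. As $b\to\infty$, the matrix $\{F(\psi_{k,b}^{(j)})\}_{j,k=1,2}$ tends to $\operatorname{diag}(1,2)$, uniformly on $\mathcal F(M)$.

Inverting this matrix produces functions that meet the constraints in (4). A fixed large $b$ proves part 4. As $b\to\infty$, these functions tend to $x$ and $x^2$ in $L^2(F)$. Centring them gives $\rho\le1$ and $\tau\le\lambda_4-1$.

Huber (1964) showed that $I=\sup F(\psi')^2/F(\psi^2)$, with the supremum over $\psi\in C_c^1$ such that $F(\psi^2)>0$. By truncation and smoothing, the supremum over $C_b^\infty$ is the same. This completes part 1.

If $\rho=1$, the identity function minimizes the second moment over the closure of the first constraint set. Varying it in the direction $\psi-F(\psi')\iota$ gives $E\{\epsilon_1\psi(\epsilon_1)\}=\sigma^2F(\psi')$. Taking sines and cosines shows that the characteristic function is Gaussian.

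Conversely, for Gaussian $F$, this identity holds, and $E\{(\epsilon_1^2-\sigma^2)\psi(\epsilon_1)\}=\sigma^4F(\psi'')$. The Cauchy–Schwarz inequality gives $\rho\ge1$ and $\tau\ge2$. This proves part 2.

If $\rho>0$, then $F$ has a continuous density by part 1. Suppose $\tau>0$. Then $\psi\mapsto F(\psi'')$ is $L^2(F)$-bounded on the subspace $F(\psi')=0$. There are therefore $\ell\in L^2(F)$ and $c\in\mathbb R$ with $F(\psi'')-cF(\psi')=F(\psi\ell)$ for all $\psi\in C_b^\infty$.

Regard the measure $F$ as a distribution. Then $(F'+cF)'=\ell F$ is a finite measure, so $F'+cF$ is a bounded function. Thus $(e^{cx}F)'$ is locally bounded, and $F$ has a continuous density. This proves part 3. ∎

### A.6 Proof of Proposition 2

Within group $a$, the matrix $Q_a$ has diagonal entries $1-1/s(a)$ and off-diagonal entries $-1/s(a)$. With $z_a=\{s(a)-1\}t_a$, expansion gives
$$
\Theta\{A(t);\tau,\rho\}-\Theta(\bar A;\tau,\rho)=\sum_a(2y_az_a+z_a^2/\pi_a).
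$$
Subject to $\sum_az_a=0$, the minimizer is $z_a=\pi_a(\mu-y_a)$. Substitution gives the minimum and (6). The final claim holds because $y_a=O(1/N)$, $\mu$ is a weighted average of the $y_a$, and the $\pi_a$ are bounded. ∎

### A.7 Proof of Lemma 3.1

The ranges of the blocks sum to at most one. Discarded blocks therefore account for a fraction $O(K^{-3}+Lb/N)$ of each residue class. Consider a retained block, which has $b$ indices in each residue class.

Suppose its class-$k$ points occupy at least $r+1$ locations. The squared norm of the least-squares prediction weights at $x$ is a polynomial of degree at most $2r$. Its values at the class-$k$ points sum to $r+1$. The set where it exceeds $K^3/b$ is thus a union of at most $2r+1$ intervals, containing at most $(r+1)b/K^3$ class-$k$ points.

Suppose instead that there are at most $r$ locations. A location carrying at least $b/K^3$ class-$k$ points is predictable by averaging. The complement of these locations obeys the same two bounds.

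The indices whose design points lie in an interval are consecutive. An interval containing $j$ class-$k$ indices therefore contains at most $j+1$ indices of any residue class. This proves the first claim.

For the second claim, use $\sum_j|\omega_{ij}|\le K^{3/2}$ and Taylor's theorem to bound the mean. The centred part satisfies
$$
E\Big(\sum_j\omega_{ij}\epsilon_j\Big)^4\le3M\Big(\sum_j\omega_{ij}^2\Big)^2\le3MK^6/b^2 .\qquad∎
$$
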